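# Discounted stochastic games with independent state processes: a characterization of Nash equilibrium costs and a game with no computable equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite stochastic games with rational data in which each player privately observes and controls his own Markov chain. Under the average cost criterion, the stationary Nash equilibria of these games correspond to the global minima of a finite mathematical program [24]. We show that no such program exists under the discounted cost criterion, and we determine exactly which sets of equilibrium costs occur. For every $N\ge2$ and every rational discount factor, a subset of $\mathbb R^N$ is the set of Nash equilibrium cost vectors of such a game if and only if it is compact, is effectively closed, and contains a nonempty connected effectively closed set. This condition is necessary for every finite discounted game with private signals, including constrained games under the strong Slater condition. It is sufficient even when only one player has more than one state. In particular, there is a finite two player game in which no Nash equilibrium is computable. The game can be made zero sum by giving one player a single constraint.

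## 1 Introduction

In the standard classes of finite games, some Nash equilibrium can be written down with finitely many algebraic numbers. The equilibria of a bimatrix game are the optimal points of a quadratic program [15]. The stationary equilibria of a discounted stochastic game with observed states are the optimal points of a polynomial program [10]. Two player games with a single controller [20] or with perfect information [12] even have rational equilibria.

Constrained stochastic games have stationary equilibria under a strong Slater condition, together with ergodicity in the average cost case [3]. Altman et al. [1, 2] studied a decentralized model with *independent state processes*. Each player controls his own Markov chain and observes nothing about the others, so the players interact only through the costs. This model comes from wireless networks and is now also used in multi-agent learning [8].

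Singh and Hemachandra [24] characterized stationary equilibria by finite mathematical programs in three cases: single controller games with average costs, single controller games with discounted costs, and games with independent state processes and average costs. This paper treats the fourth case, independent state processes with discounted costs. Here a player faces costs that vary with the current distributions of the other chains. Equilibria may therefore depend on time, and it is not clear whether any of them has a finite description.

Three lines of earlier work are close to this question.

- The sets of equilibrium payoffs of bimatrix games are the finite unions of rectangles [13]. With more players, arbitrary compact semialgebraic sets arise as projections of equilibrium sets [26].
- It is undecidable whether a partially observed decision process has a policy reaching a given value [14], and whether a multiplayer stochastic game has an equilibrium with given payoffs [25]. Such results do not prevent every game from having some simple equilibrium.
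- Non-computable winning strategies [21], best responses [18] and competitive equilibria [22] are known. In those examples the rules, the opponent's strategy or the utilities are themselves specified by an algorithm. We know of no earlier discounted game, given by finite tables of rational numbers, all of whose equilibria are non-computable.

Call a set *effectively closed* if an algorithm can list open boxes whose union is its complement. Our results are as follows.

1. In every finite discounted game with private signals, constrained or not, the set of equilibrium cost vectors is compact, is effectively closed, and contains a nonempty connected effectively closed set (Theorem 1). For constrained games we assume the strong Slater condition.
2. Conversely, every such subset of $\mathbb R^N$, $N\ge2$, is the set of equilibrium cost vectors of an unconstrained game with independent state processes (Theorem 2). Only one player needs more than one state, and the size of the game depends only on $N$.
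3. There is a two player game of this class with no computable equilibrium, and there is a zero sum game with one constraint that has the same property (Theorem 3). Hence the programs of [24] have no discounted counterpart.
4. No algorithm can locate an equilibrium cost to within a fixed error, even for games of one fixed size with bounded costs (Corollary 1).

These results concern exact equilibria and the distance to them. Profiles from which no deviation gains more than $\varepsilon$ can still be computed (Remark 3).

The condition in our characterization is the one that Miller [16] found for fixed point sets of computable maps of a cube; see also [5]. His work builds on the computable maps without computable fixed points of Orevkov [19] and Baigger [4]. We use his index argument, adapted to infinite dimensional strategy spaces, and we reprove the part of his converse that we need. We also use the comparison gadgets of [6, 7], and the simulation of machines by truncated linear recurrences as in [23].

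The new step is to run an infinite computation inside a finite game. The equilibrium conditions carry a candidate cost vector forward in time, test it against infinitely many cubes, and return the verdict to the first stage. Further gadgets cancel every cost that the computation itself incurs.

Section 2 contains the general model and the necessary condition. Section 3 contains the construction for independent state processes, its special cases, and the example.

## 2 Constrained stochastic game with private signals

An $N$-player game $G$ consists of the following objects. All the sets are finite and all the numbers are rational.

(i) $S$ is the set of states.

(ii) $\Omega^i$ is the set of signals of player $i$, and $A^i(\omega^i)$ is his set of actions after the signal $\omega^i$.

(iii) $\gamma$ is the joint distribution of the initial state and the initial signals.

(iv) $p(s',\omega\mid s,a)$ is the probability of the next state $s'$ and the signal profile $\omega$ when the action profile $a$ is used at $s$.

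(v) $c^i(s,a)$ is the immediate cost of player $i$.

(vi) $d^{i,k}(s,a)$ and $\xi^i_k$, $k=1,\dots,n_i$, are the costs and bounds that define his constraints. We allow $n_i=0$.

(vii) $\beta\in(0,1)$ is the discount factor.

At time $t$, player $i$ knows only his own history $h=(\omega^i_0,a^i_0,\dots,a^i_{t-1},\omega^i_t)$. A strategy $f^i$ assigns a distribution on $A^i(\omega^i_t)$ to each such history. The players randomize independently.

**The expected discounted costs and constraints.** For a profile $f=(f^1,\dots,f^N)$ let
$$C^i(f)=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb E_f\,c^i(s_t,a_t),$$
and define $D^{i,k}(f)$ in the same way from $d^{i,k}$. The profile is *$i$-feasible* if $D^{i,k}(f)\le\xi^i_k$ for all $k$. It is a *Nash equilibrium* if, for each $i$, it is $i$-feasible and no unilateral $i$-feasible deviation lowers $C^i$. We write $C=(C^1,\dots,C^N)$ and
$$E(G)=\{C(f): f\text{ is a Nash equilibrium of }G\}.$$

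**Assumption (strong Slater condition [3]).** Each player $i$ has a strategy $g^i$ such that $D^{i,k}(g^i,f^{-i})<\xi^i_k$ for all $k$ and all $f^{-i}$. This holds trivially in an unconstrained game.

**Computability.** We use the standard notions of computable analysis [28]. A real vector is *computable* if an algorithm approximates it to any requested precision. A strategy is computable if one algorithm does this for its probabilities at all histories. Truncating the series shows that a computable profile has a computable cost vector.

A *box* is a product of bounded open intervals with rational endpoints, and a *block* is a finite union of boxes. Inclusions between blocks and their closures are decidable, and the connected components of a block are blocks that can be computed. A set is *effectively open* if it is the union of a computably enumerable family of boxes. It is *effectively closed* if its complement is effectively open.

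**Lemma 1.** *The closed rational cubes contained in an effectively open set can be enumerated. The blocks containing a compact effectively closed set can be enumerated.*

*Proof.* A closed cube lies in an effectively open set exactly when finitely many of the listed boxes cover it. For the second claim, fix a closed rational cube containing the compact set $K$. A block $O$ contains $K$ exactly when this cube lies in the effectively open set $O\cup(\mathbb R^N\setminus K)$. ∎

### 2.1 Realization plans

The *realization plan* [27] of $f^i$ assigns to each pair $(h,a)$ the product $x^i(h,a)$ of the probabilities that $f^i$ gives to the actions in $h$ and to $a$. The plans of player $i$ form the set $X^i$ of nonnegative solutions of
$$\sum_a x^i(\omega,a)=1,\qquad \sum_a x^i\big((h,a',\omega),a\big)=x^i(h,a').$$
The expected cost at time $t$ is a rational polynomial in finitely many coordinates of the plans, and it is affine in each player's plan.

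Let $X=\prod_iX^i$. Number its coordinates in order of time and put $\|x\|^2=\sum_j4^{-j}x_j^2$. Then $X$ is compact and convex.

For $n\ge1$, let $X_n\subset X$ consist of the plans that always choose the first action from time $n$ on. This is a finite dimensional rational polytope, and $X_n\subset X_{n+1}$. Let $\pi_n:X\to X_n$ be the map that keeps the coordinates of times less than $n$. Then
$$\|x-\pi_nx\|\le\varepsilon_n\qquad\text{for all }x\in X,$$
where $\varepsilon_n$ is a computable sequence decreasing to $0$. In particular we can compute arbitrarily fine finite nets of $X$.

A map on $X$ is *computable* if it has a computable modulus of uniform continuity and can be evaluated to any precision at the rational points of $\bigcup_nX_n$. The functions $C^i$ and $D^{i,k}$ are computable. The minimum of a computable function over $X$ is computed by searching a fine net.

### 2.2 Fixed point formulation

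**Best response programs.** Let $\bar c>0$ bound all the $|c^i|$. By compactness, the inequalities in the Slater condition hold with a common margin $\delta>0$. Fix an integer $\Lambda>2\bar c/\delta$ and put
$$L^i=C^i+\Lambda\max\{0,\ D^{i,1}-\xi^i_1,\ \dots,\ D^{i,n_i}-\xi^i_{n_i}\}.$$
For $x\in X$ consider the program
$$\min_{z\in X^i}\ L^i(z,x^{-i})+\|z-x^i\|^2. \tag{1}$$

**Lemma 2.** *Program (1) has a unique solution $\Gamma^i(x)$. The map $\Gamma=(\Gamma^1,\dots,\Gamma^N):X\to X$ is computable, and its fixed points are exactly the plans of the Nash equilibria.*

*Proof.* The function $L^i(\cdot,x^{-i})$ is continuous and convex. Hence the objective $F(z,x)$ of (1) has a unique minimizer, and
$$F(z,x)\ge F(\Gamma^i(x),x)+\|z-\Gamma^i(x)\|^2.$$
So an $\eta$-optimal point of a net is within $\sqrt\eta$ of $\Gamma^i(x)$. Also, if $\sup_z|F(z,x)-F(z,x')|\le\eta$, then $\|\Gamma^i(x)-\Gamma^i(x')\|^2\le2\eta$. Thus $\Gamma$ is computable.

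If $x^i$ minimizes $L^i(\cdot,x^{-i})$, then clearly $\Gamma^i(x)=x^i$. If it does not, a small step towards a better plan lowers $L^i$ to first order and raises the quadratic term only to second order. Then $\Gamma^i(x)\ne x^i$.

It remains to show that the minimizers of $L^i(\cdot,x^{-i})$ are the constrained best responses. Suppose the largest constraint violation of $z$ is $V>0$. Mix $z$ with the plan of $g^i$, giving the latter the weight $V/(V+\delta)$. The mixture is $i$-feasible, and its cost is at most
$$C^i(z,x^{-i})+2\bar cV/\delta<L^i(z,x^{-i}).$$
Since $L^i=C^i$ at $i$-feasible plans, the claim follows. ∎

**Theorem 1.** *Let $G$ satisfy the strong Slater condition.*

*(a) $E(G)$ is compact and effectively closed.*

*(b) $E(G)$ contains a nonempty connected effectively closed set.*

*Proof.* (a) Write $E=E(G)$ and define
$$\Phi(v)=\min_{x\in X}\big(\|x-\Gamma(x)\|+|v-C(x)|\big),\qquad v\in\mathbb R^N.$$
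This function is 1-Lipschitz and computable, and by Lemma 2 its zero set is $E$. So $E$ is effectively closed. It is also bounded.

(b) We use the fixed point index on polytopes, with its normalization, additivity, homotopy and restriction properties [11]. Let $Q$ be a closed rational cube containing $C(X)$. Define a self-map of the polytope $X_n\times Q$ by
$$\Psi_n(x,v)=(\pi_n\Gamma(x),\,C(x)).$$
Every fixed point $(x,v)$ of $\Psi_n$ satisfies
$$\Phi(v)\le\varepsilon_n. \tag{2}$$

Call a block $U$ *admissible* if $\partial U\cap E=\emptyset$. For such a block, $\min_{\partial U}\Phi$ is positive and computable, so we can find $n$ with $\varepsilon_n<\min_{\partial U}\Phi$. By (2), the index of $\Psi_n$ on $X_n\times(U\cap Q)$ is defined. Denote it by $\iota(U)$. It has three properties.

*It does not depend on $n$.* For $m>n$, consider on $X_m\times Q$ the homotopy
$$(x,v)\mapsto\big(\theta\pi_m\Gamma(x)+(1-\theta)\pi_n\Gamma(x),\,C(x)\big),\qquad 0\le\theta\le1.$$
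Its fixed points also satisfy (2), so none of them has $v\in\partial U$. At $\theta=0$ the map takes values in $X_n\times Q$, and the restriction property shows that its index is that of $\Psi_n$.

*It is computable.* Compute a positive lower bound on the displacement of $\Psi_n$ over $X_n\times(\partial U\cap Q)$. Approximate $\Psi_n$, with error below this bound, by a rational piecewise linear self-map whose fixed points are nondegenerate and interior to full dimensional simplices. Then count with signs the fixed points that have $v\in U$.

*It is additive.* Suppose that $U_1,\dots,U_r$ are disjoint admissible blocks inside an admissible block $U$, and that they cover $U\cap E$. The compact set $\overline U\setminus\bigcup_lU_l$ misses $E$. By (2), for large $n$ it contains the $v$-coordinate of no fixed point of $\Psi_n$. Hence $\iota(U)=\sum_l\iota(U_l)$.

By Lemma 1, enumerate the blocks $V_0,V_1,\dots$ that contain $E$, starting with a box $V_0\supset Q$. Put $W_n=V_0\cap\dots\cap V_n$. Then $\bigcap_n\overline{W_n}=E$. Every component of $W_n$ is admissible, because its boundary lies outside $W_n$.

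Set $U_0=V_0$, so that $\iota(U_0)=1$. Suppose $U_n$ is a component of $W_n$ with nonzero index. By additivity, some component $U_{n+1}$ of $W_{n+1}$ inside $U_n$ has nonzero index, and we can compute one.

The set $K=\bigcap_n\overline{U_n}$ is a decreasing intersection of nonempty connected compact sets. So it is nonempty and connected. It lies in $E$, and it is effectively closed because the sequence $(U_n)$ is computable. ∎

**Remark 1.** The projection of $K$ on any coordinate is an interval. This interval either contains a rational number or is a single point, which is then computable by Lemma 1. So each player has *some* equilibrium in which his own cost is computable. Theorem 3 shows that the players need not have such an equilibrium in common.

## 3 Stochastic game with independent state processes

We now specialize to the model of [1, 24]. Player $i$ has his own state set $S^i$, initial distribution $\gamma^i$ and transition probabilities $p^i(\cdot\mid s^i,a^i)$. The state is $s=(s^1,\dots,s^N)$, the distributions $\gamma$ and $p$ are the corresponding products, and the signal of player $i$ is $s^i$. Thus the state-action processes of different players are independent under every profile.

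**Assumption (ergodicity [1]).** Under each stationary strategy of player $i$, his chain has a single ergodic class.

Theorem 1 does not need this assumption. All the games that we construct satisfy it.

### 3.1 Networks of sequences

Write $[z]=\min\{1,\max\{0,z\}\}$. A *network* has finitely many unknown sequences $z=(z_t)_{t\ge0}$ with values in $[0,1]$. Each sequence is *owned* by player 1 or by player 2, and we put $z_{-1}=0$.

A *form* $\varphi_t$ of a player is an affine function of the values of his sequences at times $t-1$, $t$ and $t+1$. Its coefficients are rational and do not depend on $t$. Each sequence is subject, at all $t\ge0$, to one rule of one of the following kinds.

- *Linear rule:* $z_t=[\varphi_t]$, where $\varphi$ is a form of the owner of $z$.
- *Threshold rule:* $z_t=1$ if $\varphi_t>0$ and $z_t=0$ if $\varphi_t<0$, where $\varphi$ is a form of the other player. If $\varphi_t=0$, the rule imposes nothing.

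A *solution* is a choice of all the sequences that obeys all the rules.

**Proposition 1.** *Fix a network, a rational $\beta\in(0,1)$, a sequence $r^1$ owned by player 2, and sequences $r^2,\dots,r^N$ owned by player 1. There is an unconstrained game $G$ with independent state processes and discount factor $\beta$ such that*
$$E(G)=\Big\{\Big((1-\beta)\sum_{t\ge0}\beta^tr^i_t\Big)_{i=1}^N:\ \text{solutions of the network}\Big\}.$$
*The game satisfies the ergodicity assumption. Players $2,\dots,N$ have one state, and players $3,\dots,N$ have one action. The states, actions and transitions depend only on the number of sequences of each kind that each player owns.*

*Proof.* **Step 1: removing the linear rules.** Suppose $z$ has the rule $z_t=[\varphi_t]$. Give the other player a new sequence $w$ with threshold form $z_t-\varphi_t$. Replace the rule of $z$ by the threshold rule with form $\frac12-w_t$.

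Under the new rules, $z_t>\varphi_t$ implies $w_t=1$ and hence $z_t=0$. Likewise $z_t<\varphi_t$ implies $z_t=1$. So $z_t=[\varphi_t]$. Conversely, if $z_t=[\varphi_t]$, the new rules hold with $w_t=1$, $\frac12$ or $0$ according as $\varphi_t<0$, $0\le\varphi_t\le1$ or $\varphi_t>1$. We may therefore assume that all the rules are threshold rules.

**Step 2: a game in which the players choose sequences.** Let $M$ be an integer that exceeds the absolute value of every form for all values of the sequences. For each sequence $z$, with form $\varphi$, introduce two more sequences: $w$, owned by the owner of $z$, and $u$, owned by the other player. At time $t$ charge
$$-z_t\varphi_t+Mu_t+w_t\Big(u_t-\frac{\varphi_t}{M}\Big)\quad\text{to the owner of }z,$$
$$u_t\Big(\frac12-w_t\Big)\quad\text{to the other player.}$$
Also charge $r^i_t$ to player $i$, for $i=1,\dots,N$. Players 1 and 2 choose their sequences simultaneously, and each minimizes his normalized discounted total.

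A player's total is affine in his own variables. Up to the factor $(1-\beta)\beta^t$, the coefficients of $z_t$, $w_t$ and $u_t$ in the totals of their owners are
$$-\varphi_t,\qquad u_t-\varphi_t/M,\qquad \tfrac12-w_t.$$
Indeed, every other occurrence of these variables is in the total of a player who does not own them. So a profile is an equilibrium exactly when each variable is $0$ if its coefficient is positive and $1$ if its coefficient is negative. For the sequences $z$, this says that they solve the network.

Consider an equilibrium. If $u_t<\varphi_t/M$, then $w_t=1$ and so $u_t=1$, which is impossible because $\varphi_t<M$. If $u_t>\varphi_t/M$, then $w_t=0$ and so $u_t=0$. Therefore $Mu_t=\max\{\varphi_t,0\}$, and
$$-z_t\varphi_t+Mu_t=0,\qquad w_t(u_t-\varphi_t/M)=0.$$
Since $u_t<1$, the coefficient $\frac12-w_t$ is nonnegative, and it is zero if $u_t>0$. Hence $u_t(\frac12-w_t)=0$ as well. The total of player $i$ is thus $(1-\beta)\sum_t\beta^tr^i_t$.

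Conversely, every solution of the network extends to an equilibrium. Take $u_t=\max\{\varphi_t,0\}/M$, and take $w_t=\frac12$ if $\varphi_t\ge0$ and $w_t=0$ otherwise.

**Step 3: a finite stochastic game.** Collect the sequences of players 1 and 2 in vectors $x_t\in[0,1]^{m_1}$ and $y_t\in[0,1]^{m_2}$. Every shifted variable in Step 2 is multiplied by a variable of the other player. Since $x_{-1}=0$ and $y_{-1}=0$, shifting the summation index puts each total in the form
$$(1-\beta)\sum_{t\ge0}\beta^t\Big(\lambda^Tx_t+\mu^Ty_t+\sum_{k=-1}^{1}x_t^TB_ky_{t+k}\Big). \tag{3}$$
The vectors $\lambda,\mu$ and the matrices $B_k$ are rational and depend on the player.

Player 2 gets one state and the actions $b\in\{0,1\}^{m_2}$. Player 1 gets the actions $a\in\{0,1\}^{m_1}$. His state is a list of at most two actions, and it is initially empty. After each stage, a fair coin decides between two moves:

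- the list is erased; or
- his latest action is put at the front of the list, and only the first two entries are kept.

The empty list is reached from every state with probability $\frac12$, so the ergodicity assumption holds. Let $s[1]$ and $s[2]$ denote the entries of the list $s$, a missing entry being the zero vector.

For a strategy profile put $x_t=\mathbb E\,a_t$ and $y_{t-1}=\mathbb E\,b_t$ for $t\ge0$, and put $x_{-1}=x_{-2}=0$. All sequences $(x_t)_{t\ge0}$ and $(y_t)_{t\ge-1}$ in the unit cubes can be produced by independent randomization. An action is independent of the coins tossed after it, so
$$\mathbb E\,s_t[1]=\tfrac12x_{t-1},\qquad \mathbb E\,s_t[2]=\tfrac14x_{t-2}.$$
Give a player with total (3) the immediate cost
$$\lambda^Ta+\beta^{-1}\mu^Tb+\big(a^TB_{-1}+2\beta^{-1}s[1]^TB_0+4\beta^{-2}s[2]^TB_1\big)b.$$
The action $b_t$ is independent of $(s_t,a_t)$. Hence his expected discounted cost equals the value of (3) with $y_{-1}$ replaced by $0$, plus
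$$(1-\beta)\big(\beta^{-1}\mu+B_{-1}^Tx_0\big)^Ty_{-1}. \tag{4}$$

It remains to force $y_{-1}=0$. Let $\chi(s)=1$ if $s$ is empty and $\chi(s)=-1$ otherwise. Then $\mathbb E\chi(s_0)=1$ and $\mathbb E\chi(s_t)=0$ for $t\ge1$. Add $\kappa\chi(s)\sum_jb_j$ to the immediate cost of player 2. This adds $(1-\beta)\kappa\sum_jy_{-1,j}$ to his expected cost. For a large integer $\kappa$ this term dominates (4), so every best response of player 2 has $y_{-1}=0$.

When $y_{-1}=0$, all the expected costs equal the totals (3). The Nash equilibria of the stochastic game are therefore exactly the profiles with $y_{-1}=0$ whose sequences form an equilibrium in Step 2. ∎

### 3.2 Characterization of Nash equilibrium costs

We first describe the complement of the desired set by directions in which its points are to be pushed. The construction follows the idea of [16].

**Lemma 3.** *Let $E\subset(0,1)^N$ be compact and effectively closed, and let it contain a nonempty connected effectively closed set $K$. There are effectively open sets $U_j^+$ and $U_j^-$, $j=1,\dots,N$, such that:*

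*(a) their union is $\mathbb R^N\setminus E$;*

*(b) $U_j^+\cap U_j^-=\emptyset$ for each $j$;*

*(c) $U_j^+$ has no point with $v_j=1$, and $U_j^-$ has no point with $v_j=0$.*

*Proof.* By Lemma 1, enumerate the connected blocks $O'_0,O'_1,\dots$ that contain $K$. Every neighbourhood of $K$ contains the closure of one of them. Indeed, a finite cover of $K$ by small boxes that meet $K$ has a connected union.

By searching this list, we compute connected blocks $O_n\supset K$ with
$$O_0\subset(0,1)^N,\qquad \overline{O_{n+1}}\subset O_n\cap O'_n.$$
Then $\bigcap_n\overline{O_n}=K$. Choose a rational point $p_n\in O_n$ for each $n$.

We can compute a piecewise linear homeomorphism $H_n$ of $\mathbb R^N$ that is the identity outside $O_n$ and sends $p_{n+1}$ to $p_n$. To do so, join these two points by a chain of overlapping boxes in $O_n$. Within one box, a point $q$ is moved to a point $q'$ by the map
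$$(1-\theta)q+\theta b\ \mapsto\ (1-\theta)q'+\theta b\qquad(b\text{ on the boundary of the box},\ 0\le\theta\le1),$$
extended by the identity. Let $H_n$ be the composition of these maps along the chain.

Put $h^0(v)=p_0-v$ and
$$h^n(v)=p_0-H_0\circ\dots\circ H_{n-1}(v).$$
The only zero of $h^n$ is $p_n$. If $v\notin O_n$, then $h^m(v)=h^n(v)\ne0$ for all $m\ge n$. Thus $h=\lim h^n$ is defined and nonzero outside $K$. Define
$$U_j^\pm=\{v\notin E:\pm h_j(v)>0\}=\bigcup_n\{v\notin E\cup\overline{O_n}:\pm h^n_j(v)>0\}.$$
The second expression shows that these sets are effectively open. Properties (a) and (b) are immediate. Property (c) holds because $h(v)=p_0-v$ outside $(0,1)^N$. ∎

A *labelled cube* is a closed cube with a dyadic centre in $[0,1)^N$ and half side $2^{-k}$, $k\ge1$, together with a label $(j,+)$ or $(j,-)$, where $1\le j\le N$.

**Lemma 4.** *For each $N$ there is a network with linear rules, all of whose sequences belong to one player, and with one adjustable coefficient $\theta\in[0,1]$, that has the following property. From a program enumerating a family of labelled cubes one can compute a rational $\theta$ for which the network has a unique solution. The solution includes the constant sequence $o_t=1$, sequences $m^1,\dots,m^N,\rho$, and $\{0,1\}$-valued sequences $q^{j,\pm}$. The cubes with centre $(m^1_t,\dots,m^N_t)$ and half side $\rho_t$, taken at the times when $q^{j,\pm}_t=1$, are exactly the members of the family with label $(j,\pm)$.*

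*Proof.* Counter machines can simulate Turing machines [17]. Equip a counter machine with registers $m^1,\dots,m^N,\rho$, on which it may perform
$$R\leftarrow0,\qquad R\leftarrow R/2,\qquad R\leftarrow(R+1)/2.$$
These operations produce every dyadic number in $[0,1)$.

Fix a universal machine of this kind that never halts. Its input, held in one counter, is the index of an enumerating program. Whenever this program lists a labelled cube, the machine writes the cube in the registers and passes through a special control state $q^{j,\pm}$ for its label. It visits these states at no other time.

Store a counter with value $n$ as a register $R=2^{-n}$. Incrementing and decrementing become $R\leftarrow R/2$ and $R\leftarrow[2R]$, and the counter is zero exactly when $R=1$. So a control state $q$ acts as follows:

- it replaces every register $R$ by $[\alpha_{q,R}(R)]$, where $\alpha_{q,R}$ is affine and maps $[0,1]$ into $[0,2]$;
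- it passes to one of two control states, possibly equal, according as a specified counter $R(q)$ was zero or not.

Use a sequence for each register, a sequence for each control state, and auxiliary sequences with the rules
$$o_t=[1],\qquad e_t=[1-o_{t-1}],\qquad R^q_t=[\alpha_{q,R}(R_t)-2(1-q_t)],$$
$$q^{0}_t=[2R(q)_t+q_t-2],\qquad q^{1}_t=[q_t-q^0_t].$$
Note that $e_t$ is $1$ at $t=0$ and $0$ afterwards. The rule for a register with initial value $R^{\rm init}$ is
$$R_t=\Big[R^{\rm init}e_t+\sum_qR^q_{t-1}\Big].$$
The rule for a control state $q$ sets $q_t$ equal to the truncated sum of the values at time $t-1$ of all the branch sequences that lead to $q$, plus $e_t$ if $q$ is the initial state.

Suppose that at time $t$ the register sequences hold the contents of the machine and the state sequences indicate its control state. Then $R^q_t$ is the next content of $R$ if $q$ is the current state, and it is $0$ otherwise. Exactly one branch sequence equals $1$, namely the one that the machine follows, and the others equal $0$. By induction on $t$, the unique solution of the network is the run of the machine. The coefficient $\theta$ is the initial value of the register that stores the input counter. ∎

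**Theorem 2.** *Let $N\ge2$, let $\beta\in(0,1)$ be rational, and let $E\subset\mathbb R^N$.*

*(a) If $E=E(G)$ for a game $G$ with independent state processes that satisfies the strong Slater condition, then $E$ is compact, is effectively closed, and contains a nonempty connected effectively closed set.*

*(b) If $E$ has these three properties, then $E=E(G)$ for an unconstrained game $G$ with independent state processes and discount factor $\beta$ that satisfies the ergodicity assumption. Only player 1 has more than one state, and only players 1 and 2 have more than one action. The states, actions and transition probabilities depend only on $N$.*

*Proof.* (a) This is a special case of Theorem 1.

(b) An increasing rational affine change of the immediate costs changes $E(G)$ in the same way. So we may assume that $E\subset(0,1)^N$. Take the sets $U_j^\pm$ of Lemma 3.

By Lemma 1, we can enumerate the labelled cubes with label $(j,\pm)$ that are contained in $U_j^\pm$. Their interiors cover $U_j^\pm\cap[0,1]^N$. Give each of players 1 and 2 a copy of the network of Lemma 4 for this family.

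Call player 2 the *holder* of coordinate $1$, and call player 1 the holder of coordinates $2,\dots,N$. For each coordinate $j$, add the following sequences.

1. The holder owns a sequence $v^j$, whose rule is given in item 4. He also owns
$$k^j_t=[v^j_t-o_{t-1}],\qquad r^j_t=[r^j_{t-1}+k^j_t].$$
Hence $r^j_t=v^j_0$ for all $t$. We write $v=(v^1_0,\dots,v^N_0)$.

2. The other player owns two *tests* $\tau^{j,\pm}$ with threshold forms
$$\rho_t\pm(r^j_t-m^j_t),$$
written in the holder's sequences. The holder owns two tests $\tilde\tau^{j,\pm}$ with threshold forms $\tau^{j,\pm}_t-\frac12$. Over all the coordinates, each player thus owns $2N$ tests. They all equal $1$ if $v$ is interior to the cube stored at time $t$. At least one of them equals $0$ if $v$ is outside that closed cube.

3. The player who does not hold $j$ owns
$$g^{j,\pm}_t=\big[q^{j,\pm}_t+(\text{sum of his }2N\text{ tests at time }t)-2N\big],$$
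$$\sigma^{j,\pm}_t=\big[\tfrac12g^{j,\pm}_t+\tfrac12\sigma^{j,\pm}_{t+1}\big].$$
The sequences are bounded, so $\sigma^{j,\pm}_0=\sum_{t\ge0}2^{-t-1}g^{j,\pm}_t$.

4. The sequence $v^j$ has the threshold form $\sigma^{j,+}_t-\sigma^{j,-}_t$.

Consider any solution of this network. If $v\in U_j^\pm$, then $v$ is interior to some cube with label $(j,\pm)$. At a time when this cube is announced, $g^{j,\pm}_t=1$. If $v\notin U_j^\pm$, then $v$ is outside every closed cube with that label, so $g^{j,\pm}$ is identically zero. Therefore
$$\sigma^{j,\pm}_0>0\iff v\in U_j^\pm. \tag{5}$$

Suppose that $v\notin E$. By Lemma 3(a), $v$ lies in some $U_j^+$ or $U_j^-$. In the first case, (5) and Lemma 3(b) show that the form in item 4 is positive at $t=0$. Hence $v_j=1$, contrary to Lemma 3(c). In the second case we get $v_j=0$, which is also impossible. So every solution has $v\in E$.

Conversely, let $v\in E$. Put $v^j_t=v_j$ for all $t$. Define the sequences of items 1 and 2 in order, choosing arbitrarily whenever a threshold form vanishes. No cube of the family contains $v$, so the sequences $g^{j,\pm}$ and $\sigma^{j,\pm}$ are identically zero. The rule in item 4 then imposes nothing, and we have a solution.

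Thus the vectors $\big((1-\beta)\sum_t\beta^tr^j_t\big)_j=v$ range exactly over $E$. The sequence $r^1$ is owned by player 2, and $r^2,\dots,r^N$ are owned by player 1. The number of sequences of each kind depends only on $N$. Proposition 1 now gives the game. ∎

**Remark 2.** By Theorem 1, the same characterization holds for the class of all finite discounted games with private signals. Richer signals and constraints produce no new sets of equilibrium costs.

### 3.3 Special cases

**(i) A unique equilibrium cost vector.** A single point is effectively closed exactly when it is computable. So the vectors that occur as the unique equilibrium cost vector of a game are exactly the computable ones. For example, there is a two player game with rational data in which every Nash equilibrium has costs $(\pi,e)$.

**(ii) Zero sum game with one constraint.** Let $G$ be an unconstrained two player game with independent state processes. Choose a rational $\kappa>2\max|c^1+c^2|$. Form a game $G'$ by letting player 2 choose, at each stage, an additional bit $z$ that does not affect the transitions. In $G'$, player 1 pays $c^1+\kappa z$ to player 2. Player 2 has the single constraint
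$$C^1+C^2+\kappa Z\le\kappa/2.$$
Here $C^1$, $C^2$ and $Z$ are the normalized discounted expectations of $c^1$, $c^2$ and $z$. The strategy that always takes $z=0$ shows that the strong Slater condition holds.

**Proposition 2.** *At every Nash equilibrium of $G'$, the vector $(C^1,C^2)$ belongs to $E(G)$.*

*Proof.* Forgetting the bits turns a strategy of player 2 in $G'$ into a strategy in $G$ with the same law of his states and original actions. Player 1 cannot affect $Z$, so he minimizes $C^1$.

On the feasible set of player 2, his cost satisfies
$$-C^1-\kappa Z\ge C^2-\kappa/2.$$
Whatever he does in $G$, he can attain equality by choosing the bits independently with mean $\frac12-(C^1+C^2)/\kappa\in(0,1)$. So his constrained best responses minimize $C^2$. The induced profile is therefore a Nash equilibrium of $G$. ∎

**(iii) Approximation of an equilibrium cost.** Fix disjoint computably enumerable sets $T,T'\subset\mathbb N$ such that no computable set contains $T$ and misses $T'$. The codes of the provable and of the refutable sentences of Peano arithmetic are such a pair.

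**Corollary 1.** *For each rational $\beta\in(0,1)$ there is a computable sequence of two player games $G_0,G_1,\dots$ as in Theorem 2(b), with the same states, actions and transitions and with uniformly bounded costs, that has the following property. No algorithm finds, from $n$, a rational number at distance less than $\frac14$ from the cost of player 1 in some equilibrium of $G_n$.*

*Proof.* Let $I_n=\{\frac14\}$ if $n\in T$, let $I_n=\{\frac34\}$ if $n\in T'$, and let $I_n=[\frac14,\frac34]$ otherwise. The sets $E_n=I_n\times\{\frac12\}$ are nonempty and connected, and they are effectively closed uniformly in $n$.

The proof of Theorem 2(b), with $K=E=E_n$, is effective in $n$. Only the coefficient $\theta\in[0,1]$ of Lemma 4 depends on $n$, so the costs can be bounded uniformly. Comparing the output of an algorithm with $\frac12$ would give a computable set that separates $T$ from $T'$. ∎

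### 3.4 An example

With $T$ and $T'$ as above, let
$$P=\Big\{\sum_{n\in Y}2\cdot3^{-n-1}:\ T\subset Y\subset\mathbb N\setminus T'\Big\}.$$
This is a nonempty subset of the Cantor set. It is effectively closed, since each number enumerated into $T$ or $T'$ removes finitely many of the Cantor intervals.

The ternary digits of a point of the Cantor set can be read from sufficiently good approximations of that point. A computable point of $P$ would therefore give a computable set $Y$ separating $T$ from $T'$. Hence $P$ has no computable point.

Consider the grid
$$K=(P\times[0,1])\cup([0,1]\times P),$$
a standard example in computable analysis (compare [5, 16]). It is compact and effectively closed. It is connected, because each of its vertical segments meets each of its horizontal segments.

**Theorem 3.** *Let $\beta\in(0,1)$ be rational.*

*(a) There is a finite unconstrained two player game with independent state processes, rational data and discount factor $\beta$ in which no Nash equilibrium has a computable cost vector. In particular, no Nash equilibrium is computable.*

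*(b) There is a zero sum game of this class, with one constraint and satisfying the strong Slater condition, in which no Nash equilibrium is computable.*

*Both games have Nash equilibria, both satisfy the ergodicity assumption, and in both player 2 has a single state.*

*Proof.* By Theorem 2(b), there is a game $G$ with $E(G)=K$. In each of its equilibria, the cost of at least one player lies in $P$. This proves (a).

For (b), take the game $G'$ of Section 3.3(ii). It has an equilibrium by Theorem 1. At a computable equilibrium, the vector $(C^1,C^2)$ would be computable, and by Proposition 2 it would lie in $K$. This is impossible. ∎

Consider a mathematical program with finitely many real variables, whose objective and constraints are polynomials with algebraic coefficients. If it has a global minimum, then by the Tarski–Seidenberg theorem it has one with algebraic coordinates. In [24], strategies are recovered from a minimum by taking ratios of occupation measures, and this sends algebraic points to computable strategies. For the games of Theorem 3, no finite program and no recovery rule with that property can turn all global minima into Nash equilibria.

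**Remark 3.** Small changes to the problem in Theorem 3(a) restore finite descriptions.

- If the state is made public, the game has a single controller, and so it has a rational stationary equilibrium [20].
- If the costs are averaged instead of discounted, a stationary equilibrium is given by the quadratic program of [24].
- An equilibrium of the first $n$ stages, extended arbitrarily, leaves no player a gain of more than $2\bar c\beta^n$, and it can be computed.

By Corollary 1, the last fact does not allow one to compute a point near an exact equilibrium cost. This is the distinction between weak and strong approximation of [9]. For the games considered here, the first is computable and the second is not.
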